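# The longest sequence that spike-timing-dependent plasticity can store under an unknown imbalance between potentiation and depression

Claude

*Autonomous unpublished manuscript*

**Abstract.** According to statistical neurodynamics, a network of $N$ binary neurons trained by spike-timing-dependent plasticity (STDP) stores of order $N$ random patterns, provided that long-term potentiation (LTP) and long-term depression (LTD) are balanced on average. We determine how many patterns the same network can replay without error when the patterns may be chosen freely and the LTD amplitude is unknown. For every firing rate $0<f\le 1/6$ we construct a single cycle of $\exp[\frac N3h(3f)-o(N)]$ patterns, where $h$ is the binary entropy. One fixed threshold replays it for all nonnegative LTD amplitudes, and with high probability under Gaussian fluctuations of exponentially large variance. The exponent is optimal. No family of cycles exceeds it if the same thresholds must work at two bounded LTD amplitudes that differ by much more than $1/N$. The maximum over $f$ is $2^{N/3+o(N)}$. If the LTP amplitude is instead uncertain by a fixed factor of at most two, the maximum for patterns of equal activity and nonnegative thresholds is only $\exp(N^{1/2+o(1)})$.

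## I. Introduction

In many synapses the order of two spikes decides the sign of plasticity. A presynaptic spike shortly before a postsynaptic one produces LTP, and the opposite order produces LTD [1,2]. The balance of the two effects is important for stable learning [3]. In an associative memory for sequences, exact balance removes the contribution of the mean firing rate from the weights [4].

Matsumoto and Okada [5] asked how accurate this balance has to be (see also [6]). They stored random patterns and gave each LTD event a Gaussian error with mean $\epsilon$ and variance $\delta^2$. For $\epsilon=0$ they found a capacity proportional to $N$, which falls as $N/\delta^2$ for large $\delta$. For $\epsilon\neq0$ the cross-talk diverges. They concluded that the balance has to hold on average.

Rigorous results for one-pass learning of random sequences also give nearly linear lengths [7]. Much longer sequences are known when the weights are set by hand. Muscinelli, Gerstner and Brea [8] constructed an orbit of length $2^N$. Kumar et al. [9] obtained noise-tolerant cycles of length $\exp(N^{1/2-o(1)})$ and left the learning of such networks open. Higher-order interactions also lengthen the sequence [10]. To our knowledge, no exponentially long cycle has been shown to be replayed by the weights that pairwise STDP learns from it. Nor do we know of a bound on the cost of imbalance that holds for all pattern sets.

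In this paper we keep the neurons and the learning rule of [5], allow arbitrary patterns, and require error-free replay. We find that balance is then unnecessary, even on average. A single cycle of $2^{N/3-o(N)}$ patterns survives every nonnegative choice of the LTD amplitudes. We also prove the matching bound. With fixed thresholds and bounded amplitudes, tolerating an imbalance slightly larger than $1/N$ already costs as much, in the exponent, as tolerating an unlimited one. Finally, we show that uncertainty in LTP is far more costly than uncertainty in LTD.

## II. Model

There are $N$ neurons with states in $\{0,1\}$, updated synchronously:
$$
u_i(t)=\sum_{j=1}^N J_{ij}x_j(t),\qquad x_i(t+1)=\mathbf 1[u_i(t)\ge\theta_i].\tag{1}
$$
All our constructions use a uniform threshold $\theta_i=\theta$, as in [5].

A *family* is a set of $p$ distinct patterns $\xi^\mu\in\{0,1\}^N$ arranged in one or more cycles. We write $\mu+1$ and $\mu-1$ for the successor and the predecessor of $\mu$. The firing rate $f$ is the average of $\xi_i^\mu$ over $i$ and $\mu$. The weights are
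$$
J_{ij}=\frac1p\sum_{\mu=1}^p\Big\{(1+\eta)\,\xi_i^{\mu+1}\xi_j^\mu-(1+\epsilon_{ij}^{\mu-1})\,\xi_i^{\mu-1}\xi_j^\mu\Big\}.\tag{2}
$$
We set $\eta=0$ except in Theorem 3. Equation (2) is then the rule of [5], apart from a positive prefactor that only rescales the threshold. The imbalance is *uniform* if all $\epsilon_{ij}^\mu$ equal one number $\epsilon$.

The family is *retrieved* if (1) maps $\xi^\mu$ exactly to $\xi^{\mu+1}$ for every $\mu$. We write $h(x)=-x\ln x-(1-x)\ln(1-x)$. For a vector, $|x|$ is the sum of its entries and $\|x\|$ is its Euclidean norm.

## III. Theory

In this section we state the upper bound and explain its origin. Let $X^0$ be a uniformly chosen pattern of the family, and let $X^s$ be its $s$-th successor. Put
$$
C=\mathrm E[X^1(X^0)^{\mathsf T}].
$$
For a uniform imbalance, the internal potential in state $x$ is
$$
u=(1+\eta)\,Cx-(1+\epsilon)\,C^{\mathsf T}x.\tag{3}
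$$
The first term is the input learned by LTP, and the second is the input learned by LTD.

Suppose that $\epsilon$ is known only up to $\Delta$. A neuron whose LTD input is of order $N$ then needs a margin of order $N\Delta$. If this margin diverges, a description of $x$ in $o(N)$ bits predicts almost all such neurons. Nearly all the entropy of the sequence must therefore be carried by neurons with a small LTD input. We show that a neuron can play this role in essentially only one of any three consecutive steps.

**Theorem 1.** Let $\epsilon$ stay bounded, and let $\Delta>0$ satisfy $N\Delta\to\infty$. Assume either of the following.

- **(a)** The family is retrieved at both uniform imbalances $\epsilon$ and $\epsilon+\Delta$, with the same thresholds $\theta_1,\dots,\theta_N$.
- **(b)** The family is retrieved for every assignment of $\epsilon$ or $\epsilon+\Delta$ to the postsynaptic neurons. The threshold is uniform, but may be chosen anew for each assignment and each time step.

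Then
$$
\ln p\le \frac N3\,h\big(\min\{3f,\tfrac12\}\big)+o(N).\tag{4}
$$
In particular, $p\le2^{N/3+o(N)}$.

Case (b) shows that global threshold control does not help once the imbalance varies from neuron to neuron. The proof is in Appendix A.

## IV. Results

We first show that (4) is attained for $f\le1/6$, by a single cycle and with unlimited tolerance.

**Theorem 2.** Fix $0<f\le1/6$. For all large $N$ there are a uniform threshold $\theta>0$ and a single cycle of $p$ distinct patterns with the following properties. All patterns have the same number $(f+o(1))N$ of active neurons, and
$$
\ln p=\frac N3h(3f)+o(N).
$$

1. The cycle is retrieved whenever all $\epsilon_{ij}^\mu\ge-1$.
2. If the $\epsilon^\mu_{ij}$ are independent $\mathcal N(\epsilon,\delta^2)$ variables with $\epsilon\ge-1$, retrieval fails with probability at most $Np\exp(-4f^6Np/\delta^2)$. This tends to zero if $\delta^2\le4f^6p$.

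The construction is in Appendix B. At $f=0.1$, the rate used in [5], the optimal length is about $2^{0.294N}$. At $f=1/6$ it is $2^{N/3+o(N)}$.

The dependence on the fluctuation is reversed. For random patterns, the admissible $\delta^2$ found in [5] is of order $N/p$. For our cycle it is at least of order $p$.

Next, the condition $N\Delta\to\infty$ in Theorem 1 cannot be dropped. Divide the neurons into $N/3$ directed triangles. Take all patterns with $k=\lfloor fN\rfloor$ active neurons in distinct triangles, where $0<f\le 1/3$, and let each spike move around its triangle. This is a family of cycles of length three.

Between different triangles $C_{ij}=C_{ji}$. Within a triangle, $C_{ij}=k/N$ if $i$ follows $j$, and $C_{ij}=0$ otherwise. Hence $(C-C^{\mathsf T})x$ equals $k/N$ on the neurons that should fire, and is at most $0$ elsewhere. Also $0\le(C^{\mathsf T}x)_i\le k^2/N$. The threshold $k/(2N)$ therefore works for every uniform $|\epsilon|\le1/N$. The number of patterns satisfies
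$$
\ln p=\ln\left[\binom{N/3}{k}3^k\right]=\frac N3h(3f)+fN\ln3+o(N),
$$
which exceeds (4).

We now vary LTP. Only LTD was varied in [5], on the ground that the ratio of the two amplitudes is what matters. With fixed thresholds, the two choices lead to very different capacities.

**Theorem 3.** Let the imbalance be uniform with $|\epsilon|\le1$, and let $0<\Delta\le1$. Suppose that all patterns have the same number of active neurons, and that the family is retrieved at both $\eta=0$ and $\eta=\Delta$ with the same thresholds $\theta_i\ge0$. Then
$$
\ln p=O\big(\Delta^{-1}\sqrt N(\ln N)^{3/2}\big).
$$
Conversely, there is a single cycle of patterns of equal activity, with $f\to0$ and $\ln p=\Omega(\sqrt{N\ln N})$, that one positive threshold retrieves for all $0\le\eta\le1$ and all uniform $|\epsilon|\le1$.

The proof is in Appendix C.

Finally, a basin of attraction can be obtained at the expense of the exponent. With the parameters of Appendix B held fixed, every potential differs from the threshold by at least a positive constant. Replace each neuron by $r$ copies and multiply the threshold by $r$. All margins are multiplied by $r$, while $|J_{ij}|\le2$ whenever all $|\epsilon_{ij}^\mu|\le1$. For such imbalances and large $N/r$, we obtain a cycle of length $e^{\Omega(N/r)}$ that corrects any $cr$ flipped neurons in one step, where $c>0$ is a constant.

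## V. Discussion

We have determined the exponential growth rate of the error-free capacity of the STDP network under an unknown LTD amplitude, for firing rates up to $1/6$ and for the maximum over all rates. The need for average balance and the $1/\delta^2$ loss found in [5] depend on the choice of random patterns. The restriction that holds for all patterns is (4).

The optimal cycle is active in three groups of neurons in turn. LTP then acts only on the forward synapses and LTD only on the backward ones, so the two never have to cancel. The triangle family has the same local motion without a common phase, and it gains $\ln3$ of entropy per spike. Theorem 1 shows that no choice of patterns can keep this gain at a tolerance much larger than $1/N$.

Our patterns are designed, so the results do not contradict [5]. They count distinct states in a replayed sequence, and do not assert that exponentially many arbitrary bits are stored. We have not determined the optimal exponent at exact balance, at a prescribed rate $f>1/6$, or for a prescribed basin of attraction.

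## Appendix A: Proof of Theorem 1

We condition on a variable $W$ of entropy $o(N)$ that nearly fixes all potentials. We then show that the neurons left undetermined at three consecutive times are nearly disjoint. The first step is a covering of the leading singular directions, of the kind used to justify mean-field approximations [11]. Auxiliary notation is local to each appendix.

### 1. Conditioning

Write $J=C-(1+\epsilon)C^{\mathsf T}$, and let $x^+$ be the successor of a pattern $x$. There are numbers $\theta_i(x)$ such that
$$
x_i^+=1\Rightarrow (Jx)_i-\Delta(C^{\mathsf T}x)_i\ge\theta_i(x),\qquad x_i^+=0\Rightarrow (Jx)_i<\theta_i(x).\tag{A1}
$$
In case (a) they do not depend on $x$. In case (b), assign $\epsilon+\Delta$ to exactly the active neurons of $x^+$. Then $\theta_i(x)=\theta(x)$, and (A1) gives $\theta(x)=O(N)$ unless $x^+$ is one of the two constant vectors. Thus $\lfloor\theta(x)\rfloor$ takes $O(N)$ values.

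Put $R=\sqrt{\min\{N,N\Delta\}}$ and $\Sigma=\mathrm E[X^0(X^0)^{\mathsf T}]$. Let $M$ be any of $C$, $C^{\mathsf T}$, $\Sigma$. It is an average of rank-one matrices of norm at most $N$, so its singular values satisfy $\sum_k s_k\le N$.

Let $M'$ be the part of $M$ with $s_k>R$. The vectors $M'x$ lie in an ellipsoid with semiaxes $s_k\sqrt N$. Take a maximal $R\sqrt N$-separated subset of this ellipsoid. The balls of radius $R\sqrt N/2$ around its points are disjoint and lie in the ellipsoid enlarged by a factor $3/2$. The subset therefore has at most
$$
\prod_{s_k>R}(3s_k/R)\le e^{3N/R}
$$
points. Moreover, $\|(M-M')(x-y)\|\le R\sqrt N$ for binary $x,y$.

Let $w(x)$ list the point nearest to $M'x$ for each of the three matrices. In case (b), append $\lfloor\theta(x)\rfloor$. If $w(x)=w(y)$, then
$$
\|M(x-y)\|\le3R\sqrt N,\qquad|\theta_i(x)-\theta_i(y)|\le1.\tag{A2}
$$
Define $W=(w(X^0),\dots,w(X^3))$ and $m^s=\mathrm E[X^s\mid W]$ for $0\le s\le3$. Then $H(W)=O(N/R+\ln N)=o(N)$. By convexity,
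$$
\|M(X^s-m^s)\|\le3R\sqrt N.\tag{A3}
$$

Let $\Gamma$ be the covariance matrix of $X^s-m^s$, with largest eigenvalue $\lambda$ and unit eigenvector $v$. Since $\Gamma\preceq\Sigma$, (A3) gives
$$
\lambda^3\le\lambda\|\Sigma v\|^2\le\operatorname{tr}(\Sigma\Gamma\Sigma)\le9R^2N\le9N^2.
$$
So $\lambda=o(N)$. By the Cauchy–Schwarz inequality, for $s=1,2,3$,
$$
\big\|C^{\mathsf T}-\mathrm E[m^{s-1}(m^s)^{\mathsf T}]\big\|_{\rm op}
=\big\|\mathrm E[(X^{s-1}-m^{s-1})(X^s-m^s)^{\mathsf T}]\big\|_{\rm op}=o(N).\tag{A4}
$$

### 2. Neurons with a large LTD input carry little entropy

Fix $0<\beta<1/4$ and put $\gamma=\beta^4$. For $s=1,2,3$ define
$$
B^s=\{i:(C^{\mathsf T}m^{s-1})_i\le\gamma N\},\qquad a_i^s=m_i^s\,\mathbf 1[i\in B^s].
$$
Given $W$, draw two independent copies $x,y$ of $X^{s-1}$. If $x_i^+=1$ and $y_i^+=0$, then (A1) and (A2) give
$$
(J(x-y))_i>\Delta(C^{\mathsf T}x)_i-1.
$$
If also $i\notin B^s$ and $N$ is large, it follows that
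$$
|(C^{\mathsf T}(x-m^{s-1}))_i|>\gamma N/2\quad\text{or}\quad(J(x-y))_i>\gamma N\Delta/4.
$$
By (A2) and (A3), this holds for only $O(N/(\gamma^2R^2))=o(N)$ indices. Averaging over $x$ and $y$ yields
$$
\sum_{i\notin B^s}m_i^s(1-m_i^s)=o(N),
$$
uniformly in $W$. Since $h(m)\le2\sqrt{m(1-m)}$, we obtain
$$
\ln p=H(X^s)\le H(W)+\mathrm E\sum_ih(m_i^s)\le\mathrm E\sum_ih(a_i^s)+o(N).\tag{A5}
$$

### 3. The vectors $a^1,a^2,a^3$ are nearly disjoint

Let $y,z$ be vector-valued functions of $W$ such that $0\le y\le m^{s-1}$ and $0\le z\le m^s$ entrywise, and $\langle y,C^{\mathsf T}z\rangle\le\gamma N^2$. Put $G=\mathrm E[yz^{\mathsf T}]$. By (A4),
$$
\sum_{ij}G_{ij}^2\le\sum_{ij}G_{ij}\,\mathrm E[m_i^{s-1}m_j^s]=\mathrm E\langle y,C^{\mathsf T}z\rangle+o(N^2)\le2\gamma N^2.
$$
Hence
$$
\mathrm E\big[|y|\,|z|\big]=\sum_{ij}G_{ij}\le\sqrt2\,\beta^2N^2.\tag{A6}
$$

For $s=2,3$, take $y=z=\min(a^{s-1},a^s)$ entrywise. This vector is supported on $B^s$, and $C$ has nonnegative entries. So $\langle y,C^{\mathsf T}z\rangle\le\langle y,C^{\mathsf T}m^{s-1}\rangle\le\gamma N^2$. Equation (A6) gives $\mathrm E|y|\le2\beta N$.

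For the remaining pair, take $s=2$, $y=\min(a^1,a^3)$ and $z=m^2$. Equation (A6) applies because $y$ is supported on $B^3$. Assume for now that $p\ge Ne^{Nh(2\beta)}$. Markov's inequality, conditionally on $W$, gives
$$
\Pr(|m^2|<\beta N)\le2\Pr(|X^2|\le2\beta N)\le 2e^{Nh(2\beta)}/p\le2/N.
$$
Therefore $\mathrm E|y|\le2+\sqrt2\beta N\le2\beta N$ for large $N$.

### 4. Conclusion

Put $a_i^*=\max_s a_i^s$. Each of the other two values is a pairwise minimum, so
$$
\sum_{s=1}^3h(a_i^s)\le h(a_i^*)+\sum_{s<s'}h\big(\min(a_i^s,a_i^{s'})\big).
$$
Also $\mathrm E|a^*|\le3fN$. We sum (A5) over $s$ and apply Jensen's inequality:
$$
\ln p\le\frac N3h\big(\min\{3f,\tfrac12\}\big)+Nh(2\beta)+o(N).
$$
This holds trivially if $p<Ne^{Nh(2\beta)}$. Letting $\beta\to0$ proves (4). ∎

## Appendix B: Proof of Theorem 2

We simulate a linear feedback shift register [12] on a ring of three layers, as in a synfire chain [13]. The difficulty is that we cannot choose the weights. They are the correlations of the sequence itself, and one threshold must serve all neurons. We therefore give every neuron of the ring the same firing rate, and keep the total activity constant. Most neurons form a delay line that holds data at nearly full entropy. A small fraction compute the feedback with gates that their own correlations reproduce.

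### 1. Parameters and a block code

We choose the parameters in the following order.

- Take a rational $0<v<1/2$ whose denominator is a power of $3$, such that $g=1-(1-v)^2$ is less than $1/2$ and close to $3f$.
- Take a power $q$ of $3$ such that $vq$ and $gq$ are integers.
- Take a large power $b$ of $3$. Let $Q=q^m$ be the largest power of $q$ not exceeding $\frac12\binom b{gb}$.
- Let the odd integer $n$ tend to infinity.

Then $\ln Q=bh(g)-O(\ln b)$. For large $b$ we have $m\ge7$, $b\mid Q$ and $g(1-2g)b>1$.

**Lemma.** For large $b$ there is an injective map $c$ from $\mathbb F_q^m$ to the binary words of length $b$ and weight $gb$ with the following properties. For uniform $Z$, every $c_i(Z)$ has mean $g$. For all $i$ and $z$,
$$
(2c_i(z)-1)\sum_j\operatorname{Cov}\big(c_i(Z),c_j(Z)\big)\,(c_j(z)-g)>0.\tag{B1}
$$

*Proof.* Consider the orbits of the words of weight $gb$ under cyclic shifts. A word with a short orbit is invariant under the shift by $b/3$, and there are at most $\binom b{gb}^{1/3}$ such words. Choose $Q/b$ full orbits at random without replacement, and label their union by $\mathbb F_q^m$. Every coordinate then has mean exactly $g$.

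Each pair frequency is an average over the chosen orbits. Its variance is at most $b/Q$, and its mean is within $e^{-\Omega(b)}$ of the frequency among all words of weight $gb$. Some choice therefore has a covariance matrix within $e^{-\Omega(b)}$, entrywise, of
$$
\frac{g(1-g)b}{b-1}\Big(I-\frac1b\mathbf 1\mathbf 1^{\mathsf T}\Big).
$$
Since the entries of $c(z)-g\mathbf 1$ sum to zero, (B1) follows. ∎

### 2. The shift register

We use a theorem of Cohen [14, Theorem 2.1], in the form given in [15, Corollary 2]. Prescribe the $\ell$ coefficients after the leading one, and the last $t\ge1$ coefficients, of a monic polynomial of degree $D$ over $\mathbb F_q$. If the constant term is nonzero and $\ell+t<D/2$, the number of irreducible polynomials with these coefficients is at least
$$
\frac{q^{D-\ell-t+1}}{(q-1)D}-(\ell+t+1)\frac{q^{D/2}}D.
$$

Take $D=n(m+2)$ and $\ell=t=2n$. For large $n$, the irreducible polynomials
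$$
P(x)=x^D+\sum_{2n\le e<nm}p_ex^e+1
$$
have at least $q^{n(m-2)}/2$ roots in total. The integer $q^D-1$ has $e^{o(n)}$ divisors, so at most $Te^{o(n)}$ elements of $\mathbb F_{q^D}^*$ have order at most $T$. Hence one such $P$ has a root $\omega$ of order
$$
T\ge q^{n(m-2)}e^{-o(n)}.\tag{B2}
$$

Because $n$ is odd, each $e\in[2n,nm)$ equals $2i+nk$ with $0\le i<n$ and $0\le k<m$. So
$$
P(x)=x^D+\sum_{j=1}^nx^{2(n-j)}\rho_j(x^n),\qquad\deg\rho_j<m,\quad\rho_n\ne0.
$$
Define $\alpha_0=x^{nm}$ and $\alpha_j=x^2\alpha_{j-1}+\rho_j(x^n)$. Then $\alpha_n=P$.

For $s\in\mathbb F_{q^D}$ and a polynomial $F$, write $[F]=\operatorname{Tr}(F(\omega)s)\in\mathbb F_q$. For $0\le d,j<n$, put
$$
Z_d=\big([x^{d+nk}]\big)_{0\le k<m},\qquad A_j=[\alpha_j],\qquad B_j=[x\alpha_j].
$$
The polynomials used here have each degree $0,\dots,D-1$ exactly once. These variables are therefore linear coordinates of $s$.

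Add a clock $S\in\mathbb Z_{Q-1}$. Expectations in the rest of this appendix refer to the uniform distribution of $(S,s)$, under which all these variables are independent. The step $(S,s)\mapsto(S+1,\omega s)$, marked by $+$, acts as
$$
\begin{aligned}
Z_d^+&=Z_{d+1}\quad(d<n-1),& Z_{n-1}^+&=(Z_{0,1},\dots,Z_{0,m-1},A_0),\\
A_j^+&=B_j,& B_j^+&=A_{j+1}-\rho_{j+1}\cdot Z_0.
\end{aligned}\tag{B3}
$$
Here $A_n=0$, and $\rho_j$ is identified with its coefficient vector.

### 3. The neurons

A neuron will be a binary function $\phi$ of $(S,s)$ with mean $g$. Let $\phi^+$ be its value after one step. A bar denotes subtraction of the mean. The *kernel* of a population of neurons is the operator
$$
\psi\mapsto\sum_\phi\bar\phi\,\mathrm E[\bar\phi\psi].
$$

For a uniform variable $Y$, let $\Pi_Y$ be the orthogonal projection onto the mean-zero functions of $Y$. Consider the indicators $1_U=\mathbf 1[Y\in U]$, with $U$ ranging over all nonempty proper subsets of one fixed size. By permutation symmetry, $\sum_U\bar1_U=0$, and their kernel is a positive multiple of $\Pi_Y$.

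We use four kinds of population.

- A **block** on $Z\in\mathbb F_q^m$ consists of the $b$ neurons $c_i(Z)$.
- A **register** on $Y\in\mathbb F_q$ consists of all $1_U$ with $|U|=gq$. Its kernel is $a\Pi_Y$, where $a>0$ depends only on $q$ and $g$.
- A **full register** on $Z\in\mathbb F_q^m$ has one register for each nonzero linear form of $Z$, up to scalars. Each nontrivial additive character of $Z$ is a function of exactly one of these forms. The kernel is therefore $a\Pi_Z$.
- A **gate** on independent uniform variables $(Y,Y')$ consists of all neurons $\phi=\mathbf 1[Y\in U\text{ or }Y'\in U']$. Here $U$ and $U'$ range over all sets of densities $u$ and $u'$, where $(1-u)(1-u')=1-g$.

For a gate,
$$
\bar\phi=(1-u')\bar1_U+(1-u)\bar1_{U'}-\bar1_U\bar1_{U'}.\tag{B4}
$$
The cross terms vanish on summing over $U$ and $U'$. Its kernel is thus
$$
a_1\Pi_Y+a_2\Pi_{Y'}+a_3\Pi_{Y\times Y'},\qquad a_1,a_2,a_3>0,\tag{B5}
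$$
where $\Pi_{Y\times Y'}$ projects onto the span of products of mean-zero functions of $Y$ and of $Y'$.

In each population, exactly a fraction $g$ of the neurons is active in every state. The activity of a population also determines its variables.

One layer consists of the following populations.

| Variables | Population |
|---|---|
| $Z_1$ and $Z_{n-1}$ | one full register each |
| $B_j$, $0\le j<n$ | one register each |
| $Z_d$, $4\le d\le n-2$ | one block each |
| $Z_3$ | $r$ copies of the block |
| $(S,Z_2)$ | $r'$ copies of the gate with $u=\frac{gQ-1}{Q-1}$, $u'=\frac1Q$ |
| $(Z_0,A_0)$ | one gate with $u=u'=v$ |
| $(\rho_j\cdot Z_0,A_j)$, $1\le j<n$ | one gate each with $u=u'=v$ |

If $\rho_j=0$, its gate uses any nonzero linear form of $Z_0$ instead. The integers $r,r'$ are chosen below and do not depend on $n$. The number of neurons in a layer is
$$
n'=n(b+C_q)+O(1),\qquad C_q=\binom q{gq}+\binom q{vq}^2.\tag{B6}
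$$
Note that $C_q$ does not depend on $b$.

### 4. The correlations reproduce the step

Let $K$ be the kernel of the whole layer. We claim that there is $c_0>0$, independent of $n$, such that
$$
(2\phi^+-1)\,K\bar\phi^+\ge c_0\tag{B7}
$$
for every neuron and every state.

The groups $(Z_0,A_0,\dots,A_{n-1})$ and $(S,Z_2)$, and the remaining single variables $Z_d$ and $B_j$, are mutually independent. Each population depends on one group. Its kernel acts only on the conditional expectation given that group. There are five cases.

*(i) Registers on $Z_{n-1}$ or $B_j$.* By (B3), $\phi^+$ is a function of one nonzero linear form $Y$ of $(Z_0,A_0,\dots,A_{n-1})$. So $\bar\phi^+$ is a combination of the characters $\chi(tY)$ with $t\neq0$, where $\chi$ is a fixed nontrivial additive character of $\mathbb F_q$.

For any gate on this group, each projection in (B5) keeps all of these characters or kills all of them. One projection keeps them if $Y$ is a linear combination of the gate's variables. The gate $(Z_0,A_0)$ has this property for $Z_{n-1}^+$ and $B_{n-1}^+$. Gate $j+1$ has it for $B_j^+$ when $j<n-1$. Thus $K\bar\phi^+=\lambda\bar\phi^+$, with $\lambda$ bounded below by a positive constant.

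*(ii) Registers on $Z_1$.* Here $\phi^+$ is a function of $Z_2$. By (B5), $K\bar\phi^+=r'a_2\bar\phi^+$, with the constant $a_2$ of the gate on $(S,Z_2)$.

*(iii) Blocks.* For $Z_{n-2}$ we have $K\bar\phi^+=a\bar\phi^+$. For $3\le d\le n-3$, the claim is (B1), applied to $Z_{d+1}$.

*(iv) Gates containing $A_j$.* The successor depends on $Z_1$ and $B_j$. By (B4),
$$
K\bar\phi^+=a(1-v)(1_U+1_{U'}-2v),
$$
with the indicators evaluated after the step. This has the required sign because $0<2v<1$.

*(v) Gates on $(S,Z_2)$.* Here $\phi^+=\mathbf 1[S+1\in U\text{ or }Z_3=z]$. By (B4) and (B5), $K\bar\phi^+$ is a positive multiple of
$$
\kappa\big(\mathbf 1[S+1\in U]-u\big)+\langle\bar c(z),\bar c(Z_3)\rangle,\tag{B8}
$$
where $\kappa$ is a fixed positive multiple of $r'/r$.

Put $\sigma=g(1-g)b$. The inner product equals $\sigma$ if $Z_3=z$, and lies in $[-g^2b,\sigma-1]$ otherwise. Choose $r,r'$ so that $\sigma-1<\kappa u<\sigma$. If $S+1\notin U$, then (B8) is positive for $Z_3=z$ and negative otherwise. If $S+1\in U$, then $u<1/2$ shows that (B8) exceeds
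$$
\kappa u-g^2b>g(1-2g)b-1>0.
$$

None of these margins depends on $n$, so (B7) holds.

### 5. The stored cycle

Take three copies of the layer. At time $t$, copy $t\bmod3$ shows the values of its neurons in the state $(t\bmod(Q-1),\omega^t)$. The other two copies are silent. A pattern determines both the state and the active copy. We obtain a cycle of
$$
p=\operatorname{lcm}(3,Q-1,T)\ge T
$$
distinct patterns, each with $gn'$ active neurons.

We compare time averages with uniform expectations. Within a residue class of $t$ modulo $3(Q-1)$, the element $\omega^t$ runs uniformly over a coset of a multiplicative subgroup of size at least $T/(3Q)$. The sum of a nontrivial additive character over such a coset has modulus at most $q^{D/2}$. Indeed, expanding the indicator of the coset in multiplicative characters expresses it as an average of Gauss sums with unit coefficients [12]. By (B2) and $m\ge7$, the average of the character is $e^{-\Omega(n)}$.

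A product $\phi^+\psi$ of two neurons depends on $S$ and on at most $2m+2$ linear forms. For fixed $S$ it therefore has a bounded number of Fourier terms. Also $3\nmid Q-1$, so $S$ is uniform given $t\bmod3$. If $\psi$ lies in one copy and $\phi$ in the next, it follows that
$$
C_{\phi\psi}=\tfrac13\mathrm E[\phi^+\psi]+O(e^{-\Omega(n)}).
$$
These forward synapses receive no LTD. Since $\sum_\psi\bar\psi=0$, the potential of a neuron in the next copy is
$$
\tfrac13\big(g^3n'+K\bar\phi^+\big)+o(1).
$$
Set $\theta=g^3n'/3$. By (B7), the next copy takes the correct state.

Synapses within a copy have weight zero. Synapses from the active copy to the previous one receive only LTD, so their weights are nonpositive if all $\epsilon_{ij}^\mu\ge-1$. These two copies are therefore silent after the step. This proves statement 1.

Given $N$, take the largest odd $n$ with $3n'\le N$, and leave the remaining $O(1)$ neurons always silent. By (B2) and (B6),
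$$
\liminf_{N\to\infty}\frac{\ln p}N\ge\frac{(m-2)\ln q}{3(b+C_q)}.
$$
The right side tends to $h(g)/3$ as $b\to\infty$. Let $g\to3f$ and $b\to\infty$ sufficiently slowly with $N$, keeping $C_q/b\to0$. This gives the stated firing rate and the lower bound on $\ln p$. The matching upper bound is Theorem 1. We also obtain $\theta=(3f^3+o(1))N$.

With Gaussian fluctuations, only the previous copy can err. Each of its potentials is Gaussian, with mean at most $0$ and variance at most $\delta^2N/p$. For large $N$ it reaches $\theta$ with probability at most
$$
\exp\Big(-\frac{\theta^2p}{2\delta^2N}\Big)\le\exp\Big(-\frac{4f^6Np}{\delta^2}\Big).
$$
A union bound over neurons and times, together with $p\le2^N$, proves statement 2. ∎

## Appendix C: Proof of Theorem 3

We describe each pattern by a small sample of its active neurons, as in Maurey's sampling argument [16]. The sample determines all but a few spikes of the next pattern.

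Let $k\ge1$ be the common activity. Put $f_i=\mathrm E X_i^0$, $\lambda=1+\epsilon\in[0,2]$, $P_i(x)=(Cx)_i$ and $D_i(x)=(C^{\mathsf T}x)_i$. Set
$$
\zeta=\frac\Delta{15},\qquad t=\ln(8N),\qquad s=\Big\lceil\frac{\sqrt{tN}}\zeta\Big\rceil,\qquad\tau_i=\frac{2tf_ik}{s\zeta^2}.
$$

Sample $s$ active neurons of $x$ with replacement. Let $\hat x$ be $k/s$ times the sum of their unit vectors. Since $C_{ij},C_{ji}\le f_i$, both $P_i(\hat x)$ and $D_i(\hat x)$ are sums of independent terms in $[0,f_ik/s]$. By Bernstein's inequality and a union bound, with probability at least $1/2$ we have, for all $i$,
$$
|P_i(\hat x)-P_i(x)|\le\zeta(P_i(x)+\tau_i),\qquad|D_i(\hat x)-D_i(x)|\le\zeta(D_i(x)+\tau_i).\tag{C1}
$$
Fix one such sample for each pattern.

Call a spike $x_i^+=1$ *strong* if $P_i(x)\ge\tau_i$, and *weak* otherwise. Suppose that it is strong, and that $y$ has the same sample as $x$. Retrieval at $\eta=0$ and $\theta_i\ge0$ give $\lambda D_i(x)\le P_i(x)$. From (C1),
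$$
P_i(y)\ge(1-4\zeta)P_i(x),\qquad\lambda D_i(y)\le\lambda D_i(x)+7\zeta P_i(x).
$$
Therefore
$$
(1+\Delta)P_i(y)-\lambda D_i(y)\ge P_i(x)-\lambda D_i(x)+(\Delta-15\zeta)P_i(x)\ge\theta_i.
$$
Retrieval at $\eta=\Delta$ gives $y_i^+=1$. So $x^+$ is the union of its weak spikes and the spikes common to all $y^+$ with the same sample. It is determined by the sample and the weak spikes.

Let $Y_i$ indicate a weak spike of $X^1$ at neuron $i$. Then
$$
\tau_i\,\mathrm EY_i\ge\sum_jC_{ij}\,\mathrm E[Y_iX_j^0]\ge\sum_j\big(\mathrm E[Y_iX_j^0]\big)^2\ge\frac{(k\,\mathrm EY_i)^2}N.
$$
Since $\sum_if_i=k$, this gives $\mathrm E|Y|\le2tN/(s\zeta^2)\le2s$. Hence
$$
\ln p=H(X^1)\le s\ln N+\ln(N+1)+\mathrm E|Y|\ln N=O\big(\Delta^{-1}\sqrt N(\ln N)^{3/2}\big).
$$

For the converse we use rings of coprime lengths, a classical device that also underlies the long periods in [9]. Take one ring for each prime $\ell\in(L,2L]$, with one spike moving around it. Choose $L=c\sqrt{N\ln N}$ with $c$ small, and leave unused neurons silent. By the prime number theorem, the rings fit into $N$ neurons and $p=\prod\ell=e^{(1+o(1))L}$.

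By the Chinese remainder theorem, $C_{ij}=C_{ji}=1/(\ell\ell')$ between different rings. The total input from other rings is therefore $O(1/(L\ln L))$. A neuron's own ring contributes $(1+\eta)/\ell\ge1/(2L)$ if it should fire, and at most $0$ otherwise. The threshold $1/(4L)$ retrieves the cycle for large $N$. ∎
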